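# Optimal Rates for Active Direct Preference Optimization by Gradient Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) fits a policy to pairwise comparisons. Kveton et al. (2025) choose $n$ of $N$ comparisons so that a log-linear policy with $d$ parameters has maximum logit error $\tilde O(d/\sqrt n)$, provided that the dataset is diverse. We improve the rate and remove the diversity assumption, while keeping their estimator. Our algorithms select comparisons whose gradients cancel at a pilot policy. With offline feedback, this beats the $1/\sqrt n$ rate: on datasets with leverage scores $O(d/N)$, the error is $\tilde O(d/n+\sqrt{d/N})$. With online feedback, it is $\tilde O(\sqrt{d/n})$. Both rates hold and are optimal up to logarithmic factors for $n\ge d^2$, the range where the earlier bound is informative. They follow from bounds that apply to every dataset. We also show that the earlier algorithms can have error $\Omega(d/\sqrt n)$.

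## 1. Introduction

*Direct preference optimization* (Rafailov et al., 2023) aligns a language model by minimizing a logistic loss on pairs of responses. Both labeling the pairs and training on them are costly, so the choice of pairs matters. The usual tool for this choice is optimal design (Das et al., 2024; Mukherjee et al., 2024; Han et al., 2026; Zhao and Jun, 2026).

Kveton et al. (2025) study the case where each comparison can be used only once. Their algorithm ADPO requests labels online, and ADPO⁺ subsamples a labeled dataset offline. Their main theorem bounds the maximum logit error of both by $\tilde O(d\sqrt{\kappa/n})$. The constant $\kappa$ comes from a diversity assumption, and they leave its size open.

The error of DPO is roughly an inverse Hessian times a gradient. An optimal design makes the Hessian large, but the gradient remains a sum of $n$ noise terms. This is why design-based rates are $1/\sqrt n$. Once the labels are known, we can choose the subset so that the gradient is small too.

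Our contributions are the following.

1. We show how to steer unweighted, norm-constrained DPO to any target policy by selecting its training set. On diverse datasets, the maximum logit error relative to the target is $\tilde O(d/n)$ (Theorem 5).
2. We derive offline and online error bounds for every dataset, with no diversity assumption (Theorem 2). Under the assumptions of Kveton et al., both gain a factor of $\sqrt d$, and the offline gain grows to $\sqrt n$ on large diverse datasets (Corollary 4).
3. We prove matching lower bounds (Theorem 7).
4. We prove that ADPO, ADPO⁺, and all fixed designs have error $\Omega(d/\sqrt n)$ on a dataset with $\kappa=1$ (Theorem 8). So a sharper analysis of them cannot give our rates.

Section 2 recalls DPO and Section 3 states the problem. Section 4 gives the algorithms, Section 5 gives their guarantees, and Section 6 concludes. Proofs are in Appendix A, and Appendix B discusses related work.

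## 2. Background

### 2.1 Direct Preference Optimization

Data point $i\in[N]$ consists of a prompt $x_i$, responses $y_{i,1},y_{i,2}$, and a label $s_i\in\{0,1\}$ that equals $1$ when the first response wins. Let $\sigma_i=2s_i-1$. For a log-linear policy $\pi(y\mid x;\theta)\propto\exp[\phi(x,y)^\top\theta]$ with $\theta\in\mathbb R^d$, DPO models the probability of $s_i=1$ by
$$\mu_i(\theta)=\mu\big(\beta(\phi_i^\top\theta-b_i)\big).$$
Here $\mu$ is the sigmoid, $\beta>0$ is the DPO parameter, $\phi_i=\phi(x_i,y_{i,1})-\phi(x_i,y_{i,2})$, and $b_i$ is the log-ratio of the two response probabilities under the reference policy.

For a weight vector $w$, define
$$\mathcal L_w(\theta)=-\sum_iw_i\big[s_i\log\mu_i(\theta)+(1-s_i)\log(1-\mu_i(\theta))\big],\qquad V_w=\sum_iw_i\phi_i\phi_i^\top .$$
A set in a subscript stands for its indicator vector. Differentiation gives
$$\nabla\mathcal L_w(\theta)=\beta\sum_iw_i(\mu_i(\theta)-s_i)\phi_i,\qquad \nabla^2\mathcal L_w(\theta)=\beta^2\sum_iw_i\mu_i(\theta)(1-\mu_i(\theta))\phi_i\phi_i^\top .$$

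### 2.2 Greedy D-Optimal Selection

ADPO and ADPO⁺ start from $H_0=\gamma I$, where $\gamma>0$. In round $t$, they form $v_{t,i}=\beta\sqrt{\mu_i(1-\mu_i)}\,\phi_i$ at a plug-in policy. They pick the unused index $I_t$ with the largest *gain* $v_{t,i}^\top H_{t-1}^{-1}v_{t,i}$ and set $H_t=H_{t-1}+v_{t,I_t}v_{t,I_t}^\top$. ADPO fits the plug-in policy to the labels seen so far, and ADPO⁺ fits it to all labels.

We call a run *$\kappa$-diverse* if, in every round, no index has more than $\kappa$ times the gain of $I_t$, whether it is used or not. This is Assumption 4 of Kveton et al. (2025).

## 3. Setting

An algorithm with budget $n\le N$ outputs a set $\mathcal S_n\subseteq[N]$ of at most $n$ indices. The learned policy is
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\mathcal L_{\mathcal S_n}(\theta),\qquad \Theta=\{\theta:\|\theta\|_2\le1\}.$$
Weights and repetitions are not allowed.

**Offline feedback.** All $N$ labels are visible when $\mathcal S_n$ is chosen.

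**Online feedback.** The algorithm requests at most $n$ labels, and $\mathcal S_n$ must consist of requested points.

**Objective.** Let $\|\theta\|_\Phi=\max_{j\in[N]}|\phi_j^\top\theta|$. The *maximum logit error* relative to the optimal policy $\theta_*$ is
$$\mathcal E(\hat\theta_n,\theta_*)=\beta\|\hat\theta_n-\theta_*\|_\Phi .$$

Our bounds depend on the dataset through its G-optimal design value without repetitions,
$$\rho_n(\gamma)=\min_{\omega\in[0,1]^N,\ \sum_i\omega_i\le n}\ \max_{j\in[N]}\ \phi_j^\top(V_\omega+\gamma I)^{-1}\phi_j,\qquad \rho_n=\rho_n(1).\tag{1}$$
This convex program does not involve the labels. Its value is nonincreasing in $n$ and $\gamma$. It is positive unless all features vanish, a case that we exclude.

**Notation.** Fix $\delta\in(0,1/2]$. Let $L=\log(2Nd/\delta)$, $p=\mu(-2\beta)$, and $\|x\|_M^2=x^\top Mx$. The symbols $\lesssim,\gtrsim$ hide positive constants that depend only on $\beta$, and $c,C$ denote such constants. The symbol $\tilde O$ also hides powers of logarithms of $N,d,1/\delta,1/\gamma$.

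## 4. Algorithms

Both algorithms have three stages. They find a set that covers the features, compute a pilot policy, and select a subset of the cover on which DPO reproduces the pilot.

We call $T\subseteq[N]$ a *$(\rho,\gamma)$-cover* if $\phi_j^\top(V_T+\gamma I)^{-1}\phi_j\le\rho$ for all $j\in[N]$. Supersets of covers are covers.

**Lemma 1.** *Let $\omega$ solve (1), and include each $i$ in $T$ independently with probability $\omega_i/2$. If $\rho_n(\gamma)L$ is below a small absolute constant, then with probability at least $1/4$, $T$ is a $(4\rho_n(\gamma),\gamma)$-cover with $|T|\le n$.*

Both properties can be checked, so we resample until they hold. If the condition of the lemma fails, our bounds are trivial and any output will do.

The *pilot* on a labeled set $T$ is the policy $\theta^\circ$ defined by
$$\bar\theta=\arg\min_{\|\theta\|_\Phi\le2}\ \mathcal L_T(\theta)+\tfrac12\|\theta\|_2^2,\qquad \theta^\circ\in\arg\min_{\theta\in\Theta}\|\theta-\bar\theta\|_\Phi .\tag{2}$$

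### 4.1 Gradient Balancing

DPO on $S$ returns $\theta\in\Theta$ when $\nabla\mathcal L_S(\theta)+\lambda\theta=0$ for some $\lambda\ge0$, with $\lambda=0$ or $\|\theta\|_2=1$. We first satisfy this equation approximately with fractional weights, and then round the weights.

The norm constraint is the main obstacle. Rounding errors that barely move any logit can still have a large Euclidean norm. They then activate the constraint and shrink the whole policy. So the right multiplier $\lambda$ depends on the outcome of the rounding. We therefore raise $\lambda$ slowly, maintain a good rounding at all times, and stop when the predicted solution enters $\Theta$.

Below, $\eta=p^4/48$. The large constants $C_0,C_1\ge1$ and the small constant $c_1\le1$ are fixed in Appendix A.5.

> **Algorithm 1: Balance.** Input: a labeled $(\rho,\gamma)$-cover $T$ and a target $\theta^\circ\in\Theta$.
>
> 1. *Set the scales.* Let $m=|T|$, $k=\lfloor p^2m/4\rfloor$, and $\epsilon=\max\{\sqrt{\gamma\rho},\,C_0(\rho L+d\rho^2L^4)\}$. Raise $\gamma$ to $\epsilon^2/\rho$. Let $V=V_T$ and $W=V+\gamma I$.
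>
> 2. *Cancel the labels.* Let $\alpha=8\rho L/p^2$. Find $u\in[p/2,1]^T$ such that $h=\gamma^{-1}\sum_{i\in T}u_i\sigma_i\phi_i$ satisfies
> $$\|h\|_\Phi\le\alpha,\qquad \|h\|_V^2+\alpha\gamma\|h\|_2^2\le2\alpha^2dL.\tag{3}$$
>
> 3. *Shrink the target.* Find $\nu\ge\gamma$ such that $v=(V+\nu I)^{-1}\theta^\circ$ and $\theta'=Vv$ satisfy $1-\|\theta'\|_2^2=\gamma/\nu$.
>
> 4. *Form fractional subsets.* Let $r_i=\beta|s_i-\mu_i(\theta')|$ and
> $$w_i(\lambda)=\big(\chi(\lambda)u_i+\lambda\sigma_i\phi_i^\top v\big)/r_i,$$
> where the affine function $\chi$ is determined by $\sum_{i\in T}w_i(\lambda)=k$. Let $\ell=C_1L$, $t_0=\lceil m\ell\rceil$, $\Lambda=c_1\nu/\epsilon$, and
> $$\lambda_t=\min\{\Lambda,\ \gamma(1+1/m)^{\max(t-t_0,0)}\},\qquad w_t=w(\lambda_t).$$
> Let $J$ be the first $t\ge t_0$ with $\lambda_t=\Lambda$.
>
> 5. *Walk.* Let $A$ have columns $a_i=2^{-1/2}\big(W^{-1/2}\nabla\mathcal L_{\{i\}}(\theta')/(\beta\sqrt\rho),\ 1\big)\in\mathbb R^{d+1}$. Let $K=\eta^2/(8\ell)$ and $z_0=w_0$. For $t=0,\dots,J-1$, let
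> $$q_t=w_t+m(w_{t+1}-w_t)-KA^\top A(z_t-w_t).\tag{4}$$
> Draw $i\in T$ uniformly, and obtain $z_{t+1}$ from $z_t$ by replacing entry $i$ with a $\mathrm{Ber}(q_{t,i})$ draw.
>
> 6. *Stop.* Let $g_t=\nabla\mathcal L_{z_t-w_t}(\theta')$, $G_t=\nabla^2\mathcal L_{w_t}(\theta')+\lambda_tI$, and
> $$\theta_t=\theta'+\chi(\lambda_t)\gamma h/\lambda_t-G_t^{-1}g_t.\tag{5}$$
> Take the first $t\ge t_0$ with $\|\theta_t\|_2\le1$. Return the support of $z_t$, after adding or deleting the fewest points of $T$ that make its size $k$.

If a step cannot be carried out, Balance returns any $k$ points of $T$.

### 4.2 Balanced DPO with Online Feedback

> **Algorithm 2: BDPO.**
> 1. Obtain a $(4\rho_n,1)$-cover from Lemma 1 and pad it to a set $T$ of size $n$.
> 2. Request the labels of $T$ and compute the pilot $\theta^\circ$ on $T$.
> 3. Output $\mathcal S_n=\text{Balance}(T,\theta^\circ)$.

### 4.3 Balanced DPO with Offline Feedback

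> **Algorithm 3: BDPO⁺.** Input: $\gamma\in(0,1]$.
> 1. Obtain a $(4\rho_n(\gamma),\gamma)$-cover from Lemma 1. Without using labels, pad it to a set $T$ of size $\min\{N,\lceil4n/p^2\rceil\}$.
> 2. Compute the pilot $\theta^\circ$ on $[N]$.
> 3. Output $\mathcal S_n=\text{Balance}(T,\theta^\circ)$.

BDPO⁺ outputs at most $n$ points, and exactly $n$ when $N\ge4n/p^2$. Each algorithm solves four convex programs and one scalar equation, and takes $O(nL)$ polynomial-time walk steps for fixed $\beta$. We treat the programs and the equation as solved exactly.

## 5. Analysis

We keep the boundedness and feedback assumptions of Kveton et al. (2025).

**Assumption 1.** For all $i\in[N]$, $\|\phi_i\|_2\le1$ and $|b_i|\le1$.

**Assumption 2.** The labels are independent, and $s_i\sim\mathrm{Ber}(\mu_i(\theta_*))$ for some $\theta_*\in\Theta$.

Assumption 1 is in force throughout. It implies that $\mu_i(\theta)\in[p,1-p]$ on $\Theta$, and that $\mathcal E\le2\beta$ for any two policies in $\Theta$.

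### 5.1 Main Result

**Theorem 2.** *Under Assumptions 1 and 2, for every dataset and every $n\le N$, each of the following holds with probability at least $1-\delta$ for all minimizers $\hat\theta_n$.*

*(a) For BDPO⁺, with $\rho=\rho_n(\gamma)$,*
$$\mathcal E(\hat\theta_n,\theta_*)\lesssim\rho L+\sqrt{\gamma\rho}+\sqrt{\rho_NL}+d\rho^2L^4+\sqrt d\,\rho_NL .$$

*(b) For BDPO,*
$$\mathcal E(\hat\theta_n,\theta_*)\lesssim\sqrt{\rho_nL}+\sqrt d\,\rho_nL^2 .$$

When $d\rho\le1$, the first bound is $\tilde O(\rho+\sqrt{\gamma\rho}+\sqrt{\rho_N})$. When $d\rho_n\le1$, the second is $\tilde O(\sqrt{\rho_n})$. Diversity is one sufficient condition for these quantities to be small.

**Lemma 3.** *Let $D=d\log(1+\beta^2n/(4\gamma d))$ and $n\ge D$. If some run of ADPO or ADPO⁺ with parameter $\gamma$ is $\kappa$-diverse, then $\rho_n(\gamma)\lesssim\kappa D/n$.*

**Corollary 4.** *Suppose that some run with parameter $\gamma\le1$ is $\kappa$-diverse, and that $n\ge\kappa d^2$. Then, each with probability at least $1-\delta$,*
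$$\text{BDPO}^+:\ \ \mathcal E=\tilde O\Big(\frac{\kappa d}n+\sqrt{\frac{\gamma\kappa d}n}+\sqrt{\rho_N}\Big),\qquad\quad \text{BDPO}:\ \ \mathcal E=\tilde O\Big(\sqrt{\frac{\kappa d}n}\Big).$$
*The error of BDPO⁺ is also $\tilde O(\sqrt{\kappa d/n})$.*

We prove Theorem 2 by splitting the error at the pilot,
$$\mathcal E(\hat\theta_n,\theta_*)\le\mathcal E(\hat\theta_n,\theta^\circ)+\mathcal E(\theta^\circ,\theta_*).\tag{6}$$
The bound on the first term is our main technical result. It does not need the feedback model to be correct.

**Theorem 5.** *Let $T$ be a $(\rho,\gamma)$-cover chosen independently of the labels. Let the labels be independent with means in $[p,1-p]$, and let $\theta^\circ\in\Theta$ be any function of them. With probability at least $1-\delta/2$, Balance returns a set $S$ such that every minimizer $\hat\theta$ of $\mathcal L_S$ over $\Theta$ satisfies*
$$\mathcal E(\hat\theta,\theta^\circ)\lesssim\rho L+\sqrt{\gamma\rho}+d\rho^2L^4 .$$

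The second term is controlled by a fixed-design bound in the style of Jun et al. (2021).

**Lemma 6.** *Under Assumption 2, let $T$ be a $(\rho,1)$-cover chosen independently of the labels. With probability at least $1-\delta/4$, the pilot on $T$ satisfies $\mathcal E(\theta^\circ,\theta_*)\lesssim\sqrt{\rho L}+\sqrt d\,\rho L$.*

### 5.2 Lower Bounds

Our upper bounds hold for all minimizers. In the lower bounds, DPO on $S$ returns the minimizer $\hat\theta(S)$ of least norm.

**Theorem 7.**

*(a) Fix any dataset and any procedure that adaptively reads at most $n\le N$ labels and outputs some $\hat\theta\in\mathbb R^d$. For some $\theta_*\in\Theta$, we have $\mathcal E(\hat\theta,\theta_*)\gtrsim\sqrt{\rho_n}$ with probability at least $3/8$.*

*(b) Let $n\ge d^2$. Let the dataset consist of $N/d$ copies of each basis vector $e_1,\dots,e_d$, with $b_i=0$. For some $\theta_*\in\Theta$, we have $\mathcal E(\hat\theta(S),\theta_*)\gtrsim d/n$ for all labels and all $|S|\le n$.*

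*(c) Let $d\ge2$, $\kappa\ge1$, $\gamma\in(0,1]$, and $n\ge\kappa d^2$. There are datasets with arbitrarily small $\rho_N$ on which every run with parameter $\gamma$ is $C\kappa$-diverse, and for some $\theta_*\in\Theta$, all labels, and all $|S|\le n$,*
$$\mathcal E(\hat\theta(S),\theta_*)\gtrsim\kappa d/n+\sqrt{\gamma\kappa d/n}.$$

**Theorem 8.** *Let $d$ exceed an absolute constant and let $n\ge d^2$. There is a dataset of size $N=nd$, on which every run is $1$-diverse, with the following property. Let $S$ be any fixed set of at most $n$ indices, or the output of ADPO or ADPO⁺ with $\gamma\le1$ and ties broken by index. Then for some $\theta_*\in\Theta$, we have $\mathcal E(\hat\theta(S),\theta_*)\gtrsim d/\sqrt n$ with probability at least $3/4$.*

### 5.3 Discussion

The bound of Kveton et al. (2025, Theorem 2) is informative only when $n\gtrsim\kappa d^2$. In that range, the rates compare as follows, up to logarithmic factors.

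| Feedback | Kveton et al. (2025) | This paper | Lower bound |
|---|---|---|---|
| Online | $d\sqrt{\kappa/n}$ | $\sqrt{\rho_n}\le\sqrt{\kappa d/n}$ | Theorem 7(a), on every dataset |
| Offline | $d\sqrt{\kappa/n}$ | $\kappa d/n+\sqrt{\gamma\kappa d/n}+\sqrt{\rho_N}$ | Theorem 7(c), and 7(a) with $n=N$ |

The term $\sqrt{\rho_N}$ is unavoidable even with all $N$ labels. The term with $\gamma$ is absorbed when diversity holds for some $\gamma\le\kappa d/n$. Since (1) needs no labels, $\gamma$ can be tuned in advance.

Suppose that the leverage scores $\phi_j^\top V_{[N]}^{-1}\phi_j$ are $O(d/N)$. Uniform weights in (1) give $\rho_n(\gamma)=O(d/n)$ for every $\gamma$. With $\gamma=d/n$ and $n\ge d^2$, BDPO⁺ therefore has error
$$\tilde O\big(d/n+\sqrt{d/N}\big),$$
which is optimal by Theorem 7(a) and (b). So about $\max\{d^2,\sqrt{dN}\}$ unweighted comparisons give the accuracy of the whole dataset.

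The log-linear experiments of Kveton et al. measure the error against the DPO policy fitted to all data. With that policy as the target, Theorem 5 gives $\tilde O(d/n)$ on the datasets above, with no term in $\rho_N$.

Kveton et al. also remark that a union bound would give $\tilde O(\sqrt{d\log N/n})$. Theorem 8 shows that this fails for their algorithms when the estimator is constrained to $\Theta$. Noise in the other coordinates uses up the norm budget and shrinks the signal.

## 6. Conclusions

Choosing comparisons by their gradients as well as their features gives the optimal logit error for DPO, online and offline, in the range where the earlier guarantee is informative. The diversity assumption is replaced by a computable design value.

Several limitations remain. Our errors already vanish for $n\gg\kappa d^{3/2}$, up to logarithmic factors, but we do not know the optimal rates below $\kappa d^2$. Our bounds contain powers of $\log N$, which the earlier bound does not. Like the earlier constants, ours are exponential in $\beta$. We have not evaluated the algorithms empirically.

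## A. Proofs and Supporting Lemmas

### A.1 Preliminaries

Let $T$ be a $(\rho,\gamma)$-cover, $V=V_T$, and $W=V+\gamma I$. The Cauchy–Schwarz inequality and $V\preceq W$ give
$$\|\Delta\|_\Phi\le\sqrt\rho\,\|\Delta\|_W,\qquad \Big\|\sum_{i\in T}x_i\phi_i\Big\|_{W^{-1}}\le\|x\|_2\tag{7}$$
for all $\Delta\in\mathbb R^d$ and $x\in\mathbb R^T$. Since $|\mu''|\le1$, the second inequality shows that for all $z\in[0,1]^T$ and all $\theta,\Delta$,
$$\big\|\nabla\mathcal L_z(\theta+\Delta)-\nabla\mathcal L_z(\theta)-\nabla^2\mathcal L_z(\theta)\Delta\big\|_{W^{-1}}\le\beta^3\Big(\sum_{i\in T}(\phi_i^\top\Delta)^4\Big)^{1/2}\le\beta^3\|\Delta\|_\Phi\|\Delta\|_V.\tag{8}$$

Let $p_i=\mathbb E s_i$ and $\xi=\sum_{i\in T}(s_i-p_i)\phi_i$. By Hoeffding's inequality, a fixed vector $f$ violates
$$|f^\top\xi|\le\sqrt{2L}\,\|f\|_V\tag{9}$$
with probability at most $2e^{-4L}$. So any $N+d$ fixed vectors all satisfy (9) with probability at least $1-\delta/4$.

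We also use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2) in the following form. Let $X_1,\dots,X_t$ be symmetric $d'\times d'$ martingale differences with $\|X_s\|\le b$ and $\|\sum_s\mathbb E_{s-1}X_s^2\|\le\varsigma^2$ almost surely. Then for all $\ell>0$,
$$\Pr\Big(\Big\|\sum_sX_s\Big\|>\varsigma\sqrt{2\ell}+\tfrac23b\ell\Big)\le2d'e^{-\ell}.\tag{10}$$

### A.2 Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Let $\rho=\rho_n(\gamma)$ and $U=V_\omega+\gamma I$. The matrices
$$(\mathbb 1\{i\in T\}-\omega_i/2)\,U^{-1/2}\phi_i\phi_i^\top U^{-1/2}$$
are independent and centered, and (10) applies with $b=\varsigma^2=\rho$. Take $\ell=\log(8d)\le2L$. If $\rho L$ is small, their sum has norm at most $1/4$ with probability at least $3/4$. On this event,
$$V_T+\gamma I\succeq V_\omega/2-U/4+\gamma I\succeq U/4.$$
Markov's inequality gives $\Pr(|T|>n)\le1/2$. ∎

*Proof of Lemma 3.* Let $\Gamma_t$ be the gain of $I_t$ and let $S$ be the selected set. The matrix determinant lemma and the AM–GM inequality give
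$$\sum_{t=1}^n\log(1+\Gamma_t)=\log\det(H_n/\gamma)\le D.$$
So some round $t$ has $\Gamma_t\le e^{D/n}-1\le2D/n$. All factors $\beta^2\mu_i(1-\mu_i)$ lie in $[\beta^2p(1-p),\beta^2/4]$. Hence $H_{t-1}\preceq C(V_S+\gamma I)$, and for all $j\in[N]$,
$$\phi_j^\top(V_S+\gamma I)^{-1}\phi_j\lesssim v_{t,j}^\top H_{t-1}^{-1}v_{t,j}\le\kappa\Gamma_t.$$
The indicator of $S$ is feasible in (1). ∎

### A.3 Cancelling the Labels

**Lemma 9.** *In the setting of Theorem 5, suppose that $\alpha\le1$. With probability at least $1-\delta/4$, line 2 of Balance is feasible.*

*Proof.* Let $U=V+\alpha\gamma I$, so that $U\succeq V$ and $U\succeq\alpha W$. Apply (9) to the vectors $U^{-1}\phi_j$ for $j\in[N]$ and $U^{-1/2}e_l$ for $l\in[d]$. This gives
$$\|U^{-1}\xi\|_\Phi\le\sqrt{2L\rho/\alpha}=p/2,\qquad \|\xi\|_{U^{-1}}^2\le2dL.$$
Set $u_i=|s_i-p_i|-\sigma_i\phi_i^\top U^{-1}\xi$, which lies in $[p/2,1]$. Since $\sigma_i|s_i-p_i|=s_i-p_i$,
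$$\sum_{i\in T}u_i\sigma_i\phi_i=\xi-VU^{-1}\xi=\alpha\gamma U^{-1}\xi.$$
Thus $h=\alpha U^{-1}\xi$, and (3) follows. ∎

The event in Lemma 9 does not involve $\theta^\circ$. This is why the target may depend on the labels.

### A.4 The Walk

**Lemma 10.** *Let $m\ge2$, $\ell\ge1$, $\eta\in(0,1/4]$, and $K=\eta^2/(8\ell)$. Fix in advance:*

- *a matrix $A$ with columns $a_1,\dots,a_m$ of norm at most $1$;*
- *symmetric $d\times d$ matrices $M_1,\dots,M_m$;*
- *vectors $w_0,\dots,w_J\in[2\eta,1-2\eta]^m$ with $\|w_{t+1}-w_t\|_\infty\le\eta/m$;*
- *sets $\mathcal F_0,\dots,\mathcal F_J$ of at most $F$ vectors each.*

*With probability at least $1-2(J+1)(m+F+d)e^{-\ell}$, the walk (4) has $q_t\in[0,1]^m$ for all $t<J$, and for all $t\le J$ and $f\in\mathcal F_t$,*
$$|f^\top A(z_t-w_t)|\le\frac{5\ell}\eta\|f\|_2,\qquad \Big\|\sum_i(z_{t,i}-w_{t,i})M_i\Big\|\le3\ell\,\Big\|\sum_iM_i^2\Big\|^{1/2}.$$

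*Proof.* Halt the walk at the first $t$ with $q_t\notin[0,1]^m$. Before that time, $\mathbb E_t[z_{t+1}-z_t]=(q_t-z_t)/m$. Let $\zeta_{t+1}$ be $z_{t+1}-z_t$ minus this mean, and let $\zeta_{t+1}=0$ once the walk has halted. By (4),
$$z_{t+1}-w_{t+1}=B(z_t-w_t)+\zeta_{t+1},\qquad B=I-\tfrac1m(I+KA^\top A).$$
So $Y_t=\sum_{s=1}^tB^{t-s}\zeta_s$ equals $z_t-w_t$ up to and including the halting time. Since $\|A^\top A\|\le m$ and $K\le1/2$, we have $0\preceq B\prec I$. Therefore
$$Q_t:=\frac1m\sum_{j=0}^{t-1}B^{2j}\preceq\frac1m\sum_{j\ge0}B^j=(I+KA^\top A)^{-1}.\tag{11}$$

Each step changes one uniformly random coordinate by at most $1$. So for any linear map $\Psi$ into symmetric matrices,
$$\|\Psi(B^j\zeta_s)\|\le2\max_i\|\Psi(B^je_i)\|,\qquad \mathbb E_{s-1}\Psi(B^j\zeta_s)^2\preceq\frac1m\sum_i\Psi(B^je_i)^2.$$
For each fixed $t$, we apply (10) to $\Psi(Y_t)=\sum_s\Psi(B^{t-s}\zeta_s)$, with two choices of $\Psi$.

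First, let $\Psi(y)=f^\top Ay$. We have $AB^j=\tilde B^jA$, where $\tilde B=I-\frac1m(I+KAA^\top)$ is a contraction. Hence $|\Psi(B^je_i)|\le\|f\|_2$. By (11), the total variance is at most $f^\top AQ_tA^\top f\le\|f\|_2^2/K$. So, except with probability $2e^{-\ell}$,
$$|f^\top AY_t|\le\big(\sqrt{2\ell/K}+\tfrac43\ell\big)\|f\|_2\le5\ell\|f\|_2/\eta.\tag{12}$$

Second, let $\Psi(y)=\sum_iy_iM_i$ and $\varsigma^2=\|\sum_iM_i^2\|$. If $\mathbf M$ stacks the $M_i$ vertically, then $\Psi(y)^2=\mathbf M^\top(yy^\top\otimes I)\mathbf M$. Hence $\|\Psi(B^je_i)\|\le\varsigma$, and the total variance is at most $\mathbf M^\top(Q_t\otimes I)\mathbf M\preceq\sum_iM_i^2$. So $\|\Psi(Y_t)\|\le3\ell\varsigma$, except with probability $2de^{-\ell}$.

Take a union bound over $t$ and over $f\in\mathcal F_t\cup\{a_1,\dots,a_m\}$. By (12) with $f=a_i$, we have $K\|A^\top AY_t\|_\infty\le5\eta/8$ for all $t$. If the walk halted at time $t$, then (4) would give $\|q_t-w_t\|_\infty\le2\eta$, and hence $q_t\in[0,1]^m$. This is a contradiction, so the walk never halts. ∎

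### A.5 Proof of Theorem 5

Raising $\gamma$ preserves the cover property. From now on $\gamma\rho=\epsilon^2$, and our goal is $\|\hat\theta-\theta^\circ\|_\Phi\lesssim\epsilon$. Let $c_0\le\min\{c_1,p^2/8\}$ be a small constant. The implied constants in Steps 2 to 6 do not depend on $C_0$ or $c_0$.

**Step 1: Reductions.** If $\epsilon\ge c_0$, the claim is trivial. If $\rho\le1/(2m)$, then $\operatorname{tr}(W^{-1}V)\le1/2$. This forces $V\preceq\gamma I$ and $\|\phi_j\|_2^2\le2\gamma\rho=2\epsilon^2$ for all $j$, and the claim is again trivial.

So assume that $1/(2m)<\rho\le\epsilon<c_0$. Then $\alpha\le1$, $m\ge4/p^2$, and $k/m\in[p^2/8,p^2/4]$. Define
$$R=\sqrt\rho\,L+\sqrt d\,\rho L^2.$$
The definition of $\epsilon$ gives $\sqrt d\,\rho L^2\le\sqrt\epsilon$ and $\sqrt d\,\rho^{3/2}L^2=\sqrt{\rho\cdot d\rho^2L^4}\le\epsilon/C_0$. Therefore
$$R\le2c_0^{1/4},\qquad \sqrt\rho\,R\le2\epsilon/C_0,\qquad R\le2\sqrt\gamma/C_0.\tag{13}$$
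We condition on labels for which line 2 is feasible (Lemma 9). Then (3) gives
$$\|h\|_\Phi\lesssim\sqrt\rho\,R,\qquad \|h\|_V\lesssim R,\qquad \gamma\|h\|_2^2\lesssim d\rho L^2.\tag{14}$$

**Step 2: The shrunken target.** Regard $\theta'$ as a function of $\nu$. Since $V\preceq mI$, we have $\|\theta'\|_2\le m/(m+\nu)$. So the continuous function $\nu(1-\|\theta'\|_2^2)$ is at least $\nu^2/(m+\nu)$. At $\nu=\gamma$ it is at most $\gamma$. Hence line 3 has a solution, and every solution has $\nu\le\gamma+\sqrt{m\gamma}$.

From $\theta^\circ=\theta'+\nu v$, we get
$$1\ge\|\theta^\circ\|_2^2=\|\theta'\|_2^2+2\nu\|v\|_V^2+\nu^2\|v\|_2^2\ge1-\gamma/\nu+\nu\|v\|_W^2 .$$
Together with (7), this gives
$$\|\theta'\|_{W^{-1}}\le\|v\|_W\le\sqrt\gamma/\nu,\qquad \|v\|_\Phi\le\epsilon/\nu,\qquad \|\theta'-\theta^\circ\|_\Phi\le\epsilon.\tag{15}$$

**Step 3: The fractional subsets.** Since $\nabla\mathcal L_{\{i\}}(\theta')=-\sigma_ir_i\phi_i$, the weights satisfy
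$$\nabla\mathcal L_{w(\lambda)}(\theta')=-\chi(\lambda)\gamma h-\lambda\theta'.\tag{16}$$
We have $r_i\in[\beta p,\beta]$, so any two of the ratios $u_i/r_i$ are within a factor $2/p^2$ of each other. Hence $w_i(0)\in[p^4/16,1/2]=[3\eta,1/2]$. Moreover,
$$\frac{dw_i}{d\lambda}=\frac{\sigma_i\phi_i^\top v}{r_i}-\frac{w_i(0)}k\sum_{j\in T}\frac{\sigma_j\phi_j^\top v}{r_j},$$
which has absolute value $\lesssim\epsilon/\nu$ by (15). Fix $c_1$ so that $\Lambda|dw_i/d\lambda|\le\eta$.

For $\lambda\in[0,\Lambda]$, it follows that $w(\lambda)\in[2\eta,1-2\eta]^T$. The identity $\chi u_i=r_iw_i-\lambda\sigma_i\phi_i^\top v$ gives $|\chi(\lambda)|\lesssim1$. Since $\lambda_{t+1}-\lambda_t\le\lambda_t/m$, we also have $\|w_{t+1}-w_t\|_\infty\le\eta/m$.

Finally, $\gamma\ge\epsilon>1/(2m)$ and the bound on $\nu$ give $1\le\Lambda/\gamma\le5m^2$. So $J=O(m\ell)$.

**Step 4: Rounding errors.** In this proof, write $H_z=\nabla^2\mathcal L_z(\theta')$. Since $w_{t,i}\ge2\eta$,
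$$G_t\succeq H_{w_t}+\gamma I\succeq cW.\tag{17}$$
Apply Lemma 10 with $M_i=W^{-1/2}H_{\{i\}}W^{-1/2}$. These matrices satisfy $\|M_i\|\le\beta^2\rho$ and $\sum_iM_i^2\preceq\beta^4\rho I$. Let $\mathcal F_t$ consist of the $d+1$ basis vectors and the vectors $(W^{1/2}G_t^{-1}f,0)$ for $f\in\{\phi_1,\dots,\phi_N,\theta'\}$. None of them depends on the walk.

Every coordinate is drawn by time $t_0$, except with probability $me^{-\ell}$. So, for a large absolute constant $C_1$, the following holds with probability at least $1-\delta/4$. The vector $z_t$ is binary for $t\ge t_0$, and for all $t\le J$,
$$\|g_t\|_{W^{-1}}\lesssim\sqrt{d\rho}\,L,\qquad \Big|\sum_iz_{t,i}-k\Big|\lesssim L,\qquad \|W^{-1/2}(H_{z_t}-H_{w_t})W^{-1/2}\|\lesssim\sqrt\rho\,L,\tag{18}$$
$$|f^\top G_t^{-1}g_t|\lesssim R\,\|f\|_{W^{-1}}\quad\text{for }f\in\{\phi_1,\dots,\phi_N,\theta'\}.\tag{19}$$

Extend $z_t,\lambda_t,w_t,g_t,G_t$ to real $t\in[0,J]$ by linear interpolation, and define $\theta_t$ by (5). Then $\theta_t$ is continuous and $w_t=w(\lambda_t)$. The bounds (17) and (18) persist by convexity.

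The bound (19) also persists. For $s\in\{\lfloor t\rfloor,\lceil t\rceil\}$, Step 3 gives $\pm(G_t-G_s)\preceq G_s/m$. Using $1/m<2\rho$, we get
$$|f^\top(G_t^{-1}-G_s^{-1})g_s|\lesssim m^{-1}\|f\|_{W^{-1}}\|g_s\|_{W^{-1}}\lesssim R\|f\|_{W^{-1}},$$
and $g_t$ is a convex combination of the two vectors $g_s$.

**Step 5: Every $\theta_t$ is nearly stationary.** Write $\Delta=\theta_t-\theta'=\Delta_1+\Delta_2$, where $\Delta_1=\chi(\lambda_t)\gamma h/\lambda_t$ and $\Delta_2=-G_t^{-1}g_t$. Recall that $\lambda_t\ge\gamma$, $G_t\succeq\lambda_tI$, and $\theta'^\top h=v^\top Vh$. Then (14), (15), and (17)–(19) give
$$\|\Delta\|_\Phi\lesssim\sqrt\rho\,R,\qquad \|\Delta\|_V\lesssim R+\sqrt{d\rho}\,L,\qquad \|\Delta\|_2^2\lesssim\frac{d\rho L^2}{\lambda_t},\qquad |\theta'^\top\Delta|\lesssim\frac{R\sqrt\gamma}\nu.\tag{20}$$
By (16) and the identity $g_t=-(H_{w_t}+\lambda_tI)\Delta_2$,
$$\nabla\mathcal L_{z_t}(\theta')+H_{z_t}\Delta+\lambda_t\theta_t=H_{z_t}\Delta_1+(H_{z_t}-H_{w_t})\Delta_2 .$$
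We bound the right side in the $W^{-1}$ norm. The first term is $\lesssim\|h\|_V\lesssim R$ by (7). The second is $\lesssim\sqrt\rho L\cdot\sqrt{d\rho}L\le R$ by (17) and (18). The Taylor remainder (8) is $\lesssim\sqrt\rho R(R+\sqrt{d\rho}L)\lesssim R$ by (13). Therefore
$$\|\nabla\mathcal L_{z_t}(\theta_t)+\lambda_t\theta_t\|_{W^{-1}}\lesssim R\qquad\text{for all }t\in[0,J].\tag{21}$$

**Step 6: Stopping.** At time $J$, we have $\lambda_J=c_1\nu/\epsilon$. Also $d\rho L^2\epsilon=\gamma d\rho^2L^2/\epsilon\le\gamma/C_0$. So (13) and (20) give
$$\|\theta_J\|_2^2\le1-\frac\gamma\nu+\frac C\nu\big(R\sqrt\gamma+d\rho L^2\epsilon\big)\le1-\frac\gamma\nu\Big(1-\frac{3C}{C_0}\Big).$$
This is at most $1$ for large $C_0$. Hence line 6 stops at some integer $t\in[t_0,J]$.

If $t=t_0$, let $\tau=t_0$, so that $\lambda_\tau=\gamma$. Otherwise, continuity gives $\tau\in(t-1,t]$ with $\|\theta_\tau\|_2=1$. In both cases, $\theta_\tau\in\Theta$ and
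$$\lambda_\tau\theta_\tau^\top(\theta-\theta_\tau)\le2\gamma\qquad\text{for all }\theta\in\Theta.\tag{22}$$

By (18), the returned set satisfies $\|\mathbb 1_S-z_\tau\|_1\lesssim L$. The gradient of one data point has $W^{-1}$ norm at most $\beta\sqrt\rho$. So (21) implies
$$\|\nabla\mathcal L_S(\theta_\tau)+\lambda_\tau\theta_\tau\|_{W^{-1}}\lesssim R.\tag{23}$$
Likewise, (17), (18), and $\|M_i\|\le\beta^2\rho$ give
$$\beta^2V_S+\gamma I\succeq H_S+\gamma I\succeq(c-CR)W\succeq cW/2,$$
where the last step holds by (13) for small $c_0$.

Let $\hat\theta$ minimize $\mathcal L_S$ over $\Theta$, and let $x=\hat\theta-\theta_\tau$. Optimality gives $\nabla\mathcal L_S(\hat\theta)^\top x\le0$. Combining this with (22) and (23), we get
$$\beta^2p(1-p)\|x\|_{V_S}^2\le\big(\nabla\mathcal L_S(\hat\theta)-\nabla\mathcal L_S(\theta_\tau)\big)^\top x\le CR\|x\|_W+2\gamma.$$
Since $\gamma\|x\|_2^2\le4\gamma$, it follows that $\|x\|_W^2\lesssim R\|x\|_W+\gamma$. By (13), $\|x\|_W\lesssim\sqrt\gamma$, and so $\|x\|_\Phi\lesssim\epsilon$. Finally, (13), (15), and (20) give
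$$\|\hat\theta-\theta^\circ\|_\Phi\le\|x\|_\Phi+\|\theta_\tau-\theta'\|_\Phi+\|\theta'-\theta^\circ\|_\Phi\lesssim\epsilon.$$
The two failure events have total probability at most $\delta/2$. ∎

### A.6 Proof of Lemma 6

We may assume that $\rho L$ is below a small constant, since the claim is trivial otherwise. Let $W=V_T+I$, let $\tilde{\mathcal L}=\mathcal L_T+\frac12\|\cdot\|_2^2$, and let $G=\nabla^2\tilde{\mathcal L}(\theta_*)\succeq cW$. Define the Newton step
$$\Delta=-G^{-1}\nabla\tilde{\mathcal L}(\theta_*)=G^{-1}(\beta\xi-\theta_*).$$
Apply (9) to the vectors $G^{-1}\phi_j$ and $W^{-1/2}e_l$, and note that $\|\theta_*\|_{W^{-1}}\le1$. With probability at least $1-\delta/4$,
$$\|\Delta\|_\Phi\lesssim\sqrt{\rho L},\qquad\|\Delta\|_W\lesssim\sqrt{dL}.$$

In particular, $\theta_*+\Delta$ lies in the convex set $\{\|\theta\|_\Phi\le2\}$, on which $\nabla^2\tilde{\mathcal L}\succeq cW$. Strong convexity, the optimality of $\bar\theta$, and (8) give
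$$\|\bar\theta-\theta_*-\Delta\|_W\lesssim\|\nabla\tilde{\mathcal L}(\theta_*+\Delta)\|_{W^{-1}}\lesssim\sqrt{d\rho}\,L.$$
By (7), $\|\bar\theta-\theta_*\|_\Phi\lesssim\sqrt{\rho L}+\sqrt d\,\rho L$. Since $\theta_*\in\Theta$, the projection in (2) at most doubles this error. ∎

### A.7 Proofs of Theorem 2 and Corollary 4

If the condition of Lemma 1 fails, the claimed bound is at least a constant and follows from $\mathcal E\le2\beta$. Otherwise, we use (6).

For (a), apply Theorem 5 to the $(4\rho_n(\gamma),\gamma)$-cover $T$, and Lemma 6 to the $(\rho_N,1)$-cover $[N]$.

For (b), apply both results to the $(4\rho_n,1)$-cover $T$. With $a=\sqrt{\rho_nL}+\sqrt d\,\rho_nL^2$, they give $\mathcal E\lesssim a+a^2$. Since $\mathcal E\le2\beta$, this implies $\mathcal E\lesssim a$.

Corollary 4 is trivial when $n<D$, because $d/n$ is then at least the reciprocal of a logarithm. When $n\ge D$, Lemma 3 gives
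$$\rho_N\le\rho_n\le\rho_n(\gamma)=\tilde O(\kappa d/n)=\tilde O(1/d).$$
Substituting this into Theorem 2 proves all three claims. ∎

### A.8 Proof of Theorem 7

**(a)** Let $\omega_i$ be the probability that label $i$ is read when $\theta_*=0$. Then $\omega$ is feasible in (1). So, with $U=V_\omega+I$, some $j$ has $\|\phi_j\|_{U^{-1}}^2\ge\rho_n$. Let
$$\theta_1=\min\{1,1/\beta\}\,U^{-1}\phi_j/\|\phi_j\|_{U^{-1}}.$$
Then $\|\theta_1\|_2\le\|\theta_1\|_U\le1$ and $\mathcal E(0,\theta_1)\ge\min\{1,\beta\}\sqrt{\rho_n}$.

Two Bernoulli laws whose logits differ by $x$ have KL divergence at most $x^2/8$. By the chain rule, the divergence between the transcripts under $0$ and $\theta_1$ is at most $\beta^2\|\theta_1\|_{V_\omega}^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So, under one of the two parameters, the error is at least $\mathcal E(0,\theta_1)/2$ with probability at least $3/8$.

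**(b)** Let $t=d/(2n\max\{1,\beta\})$ and $\theta_*=(t,\dots,t)$. Suppose that $\hat\theta=\hat\theta(S)$ has $\|\hat\theta-\theta_*\|_\Phi<t$. Then all its coordinates lie in $(0,2t)$, so $\|\hat\theta\|_2<2t\sqrt d\le1$. Hence $\nabla\mathcal L_S(\hat\theta)=0$.

Some $e_j$ occurs $n_j\le n/d$ times in $S$. If $n_j=0$, the least-norm rule gives $\hat\theta_j=0$, a contradiction. Otherwise, stationarity makes $\mu(\beta\hat\theta_j)-1/2$ an integer multiple of $1/(2n_j)\ge d/(2n)$. But this number lies in $(0,\beta t/2)\subseteq(0,d/(4n))$, again a contradiction. So $\mathcal E\ge\beta t$.

**(c)** Let $\varrho=\kappa d/n\le1/d$, and let $(a,M)$ be either $(1,\lceil1/\varrho\rceil)$ or $(\sqrt{\gamma\varrho},1)$. The dataset has $b_i=0$ and consists of:

- $M$ *long* points $ae_1$;
- $N'\ge n$ *short* points $\iota e_1$, for a small $\iota>0$;
- $N'$ copies of each of $e_2,\dots,e_d$.

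We choose $\iota$ below, independently of $N'$. Then $\rho_N\to0$ as $N'\to\infty$.

Only the long points can be exhausted during a run. Once they are, their gain is $\lesssim a^2/(\gamma+Ma^2)\le\varrho$. In every round, some $e_l$ with $l\ge2$ has been selected at most $2n/d$ times, so its gain is $\gtrsim d/n$. Hence every run is $C\kappa$-diverse.

Let $t=\min\{1,1/(aM)\}/(4\max\{1,\beta\})$ and $\theta_*=te_1$. Suppose that $\|\hat\theta-\theta_*\|_\Phi<at/2$. Then $\hat\theta_1\in(t/2,3t/2)$, and $|\hat\theta_l|<at/2\le\sqrt\varrho/8$ for $l\ge2$. So $\|\hat\theta\|_2<1$, and stationarity in the first coordinate reads
$$\frac12\sum_{i\in S}\sigma_i\phi_{i,1}=\sum_{i\in S}\phi_{i,1}\Big(\mu(\beta\phi_{i,1}\hat\theta_1)-\frac12\Big).$$
There are three cases.

- *$S$ contains a long point.* The long points contribute a multiple of $a/2$ on the left. On the right, they contribute between $a(\mu(\beta at/2)-1/2)>0$ and $3M\beta a^2t/8\le3a/32$. The short points contribute at most $n\iota$ in total. For small $\iota$, equality is impossible.
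- *$S$ contains short points but no long point.* The left side is a multiple of $\iota/2$, and the right side lies in $(0,n\beta\iota^2)$. This is impossible for $\iota<1/(2n\beta)$.
- *$S$ contains neither.* Then $\hat\theta_1=0$, a contradiction.

So $\mathcal E\ge\beta at/2\gtrsim\min\{a,1/M\}$. The two choices of $(a,M)$ give lower bounds of order $\varrho$ and $\sqrt{\gamma\varrho}$, and we take the larger. ∎

### A.9 Proof of Theorem 8

Let $a=d/(300\max\{1,\beta\}\sqrt n)$. The dataset has $n$ copies of each $ae_l$, with $b_i=0$. Every vector has an unused copy in every round, so every run is $1$-diverse.

**The selected counts.** We claim that $S$ consists of the first $n_l$ copies of each $ae_l$, in an order fixed in advance, where $n_l\in[m_l,33m_l/32]$ for deterministic integers $m_l$ with $\sum_lm_l\le n$. For a fixed set, take $m_l=n_l$.

For ADPO and ADPO⁺, all copies of a vector have equal gain, so they are taken in index order. Let $r=\cosh^2(\beta a/2)\le1+\beta^2a^2/2$ and $g=4\gamma/(\beta a)^2$. The factors $\beta^2\mu_i(1-\mu_i)$ lie in $[\beta^2/(4r),\beta^2/4]$. So a vector that has been selected $k$ times has reciprocal gain in $[g+k/r,\ r(g+k)]$.

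Comparing gains in the last round in which $ae_l$ is selected, we get for every $l'$ that
$$n_l\le r^2n_{l'}+1+r(r-1)g\le1.0001\,n_{l'}+4.$$
Since $n/d\ge d$ is large, all counts lie in $[0.99n/d,1.01n/d]$. The claim holds with $m_l=\lceil0.99n/d\rceil$.

**The noise.** Let $j$ minimize $m_j$, and set $\theta_*=e_j$. It suffices to show that $\hat\theta_j\le1/2$ with probability at least $3/4$, because then $\mathcal E\ge\beta a/2\gtrsim d/\sqrt n$. If $m_j=0$, then $\hat\theta_j=0$. So assume that $m_j\ge1$.

Let $Z_l(k)$ be the sum of $\sigma_i$ over the first $k$ copies of $ae_l$. At least $d/2-1$ indices $l\ne j$ have $m_l\le2n/d$. Call such an index *good* if $|Z_l(k)|\ge\sqrt{m_l}/4$ for all $k\in[m_l,33m_l/32]$.

For these indices, the signs are fair. The Paley–Zygmund inequality gives $|Z_l(m_l)|\ge\sqrt{m_l}/2$ with probability at least $3/16$. Independently, by Kolmogorov's inequality, the next $\lfloor m_l/32\rfloor$ partial sums stay within $\sqrt{m_l}/4$ of $Z_l(m_l)$ with probability at least $1/2$. So the indices are good independently, each with probability at least $3/32$. For large $d$, at least $d/40$ of them are good with probability at least $7/8$.

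The signs of coordinate $j$ have mean at most $\beta a/2$. By Kolmogorov's inequality over $k\le2m_j$, we have $Z_j(n_j)\le\beta am_j+4\sqrt{m_j}$ with probability at least $7/8$.

**The constraint.** Suppose that both events hold and that $\hat\theta_j>1/2$. The optimality conditions give $\lambda\ge0$ such that
$$n_l\big(\mu(\beta a\hat\theta_l)-\tfrac12\big)+\lambda\hat\theta_l=\tfrac12Z_l(n_l)\qquad\text{for all }l.$$
Taking $l=j$ gives $\lambda\le\beta am_j+4\sqrt{m_j}$. For good $l$, we have $m_j\le m_l\le2n/d$, and so
$$|\hat\theta_l|\ge\frac{|Z_l(n_l)|/2}{\beta an_l/4+\lambda}\ge\frac1{12\beta a\sqrt{m_l}+32}\ge\frac1{\sqrt d/17+32}.$$
Thus $\|\hat\theta\|_2^2\ge d/\big(40(\sqrt d/17+32)^2\big)$, which exceeds $1$ for large $d$. This contradicts $\hat\theta\in\Theta$. ∎

## B. Related Work

### B.1 Active Learning from Preferences

The problem, the error metric, and the estimator come from Kveton et al. (2025). Das et al. (2024) and Mukherjee et al. (2024) obtain $1/\sqrt n$ rates for reward models when comparisons can be repeated.

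Jun et al. (2021) prove a fixed-design confidence bound for the unconstrained logistic maximum likelihood estimate, valid when the leverages are at most of order $1/d$. Together with a G-optimal design, it gives error $\tilde O(\sqrt{d/n})$ for $n\gtrsim d^2$. So our online rate is known for that estimator, and Lemma 6 is a regularized variant of their bound. Theorem 2(b) attains the optimal rate of each dataset with norm-constrained DPO, which no fixed design can do (Theorem 8). Our offline rate has no counterpart in their work.

Zhao and Jun (2026) build on that confidence bound to obtain instance-dependent label complexities for identifying the preferred responses. Han et al. (2026) prove matching upper and lower bounds of order $1/n$ on the policy optimality gap, for designs chosen before labeling. That gap is quadratic in the estimation error, so their rate corresponds to $1/\sqrt n$ in the logits. Relaxations such as (1) are standard in experimental design (Allen-Zhu et al., 2021).

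### B.2 Selecting Labeled Data

Wang et al. (2018) use label-dependent sampling for logistic regression and approach the full-data estimate at rate $1/\sqrt n$. The weights $|s_i-p_i|$ in Lemma 9 are the acceptance probabilities of local case-control sampling (Fithian and Hastie, 2014).

Ma et al. (2018) show that a teacher who knows the target can beat the usual rates by discarding examples. They prove this for Gaussian means and one-dimensional large-margin classifiers. Hanneke et al. (2025) study data selection for fixed empirical risk minimizers, including exact recovery from $O(d)$ weighted examples. Theorem 5 concerns unweighted subsets of an arbitrary fixed dataset and gives the optimal dependence on the dimension.

### B.3 Discrepancy and Balanced Sampling

That balancing can beat independent sampling is the idea behind the cube method (Deville and Tillé, 2004), herding (Chen et al., 2010), and discrepancy-based coresets (Karnin and Liberty, 2019). The linear feedback in (4) is adapted from the self-balancing walk of Alweiss et al. (2021). The covariance bound (11) has the same form as that of the Gram–Schmidt walk design (Harshaw et al., 2024). Our walk revisits coordinates, which lets it follow a moving fractional solution and locate the multiplier of the norm constraint.
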